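# A short proof of exact sparse recovery by orthogonal matching pursuit under the restricted isometry property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Liu and Chen (2022) bounded the number of iterations that orthogonal matching pursuit (OMP) needs to recover a $K$-sparse signal from noiseless measurements under the restricted isometry property. We give a short, self-contained proof of their theorem, based on one estimate for the residual and one elementary integral. It also lowers their constant: if $c\ge 2(1+\delta_1)(1+\delta)/(1-\delta)$ and the restricted isometry constant of order $K+\lfloor cK\rfloor$ is at most $\delta<1$, then $\lfloor cK\rfloor$ iterations suffice. A variant allows any $c>1$, provided $\delta$ is small enough in terms of $c$ alone.

**Keywords:** Compressed sensing; orthogonal matching pursuit; restricted isometry property; number of iterations

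## 1. Introduction

Orthogonal matching pursuit (OMP) is a standard greedy method for recovering a sparse vector from few linear measurements. We study it in the noiseless model

$$y=\Phi x, \tag{1}$$

where $\Phi=[\phi_1,\dots,\phi_n]\in\mathbf C^{m\times n}$ is known and $x\in\mathbf C^n$ has at most $K\ge1$ nonzero entries. Table 1 recalls the algorithm. Ties may be broken arbitrarily.

**Table 1.** The OMP algorithm.

| Stage | Operation |
|---|---|
| Start | $T^0=\emptyset$, $r^0=y$ |
| For $k=1,2,\dots$ | choose $t^k$ maximizing $\lvert\langle r^{k-1},\phi_i\rangle\rvert$ over $1\le i\le n$ |
| | set $T^k=T^{k-1}\cup\{t^k\}$ |
| | choose $\widehat x^k$ minimizing $\lVert y-\Phi u\rVert_2$ over $u$ supported in $T^k$ |
| | set $r^k=y-\Phi\widehat x^k$ |

The restricted isometry constant $\delta_N$ (Candes & Tao, 2005) is the least $\delta\ge0$ such that

$$(1-\delta)\|u\|_2^2\le\|\Phi u\|_2^2\le(1+\delta)\|u\|_2^2 \tag{2}$$

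for every $N$-sparse $u$. If $\delta_N<1$, then $\Phi$ has the restricted isometry property (RIP) of order $N$. Davenport and Wakin (2010) showed that $K$ iterations of OMP recover $x$ when $\delta_{K+1}<1/(3\sqrt K)$, and Mo (2015) found the sharp condition $\delta_{K+1}<1/\sqrt{K+1}$.

With more iterations, a bound independent of $K$ is enough. Zhang (2011) proved recovery in $30K$ iterations when $\delta_{31K}\le1/3$. His argument is also presented by Foucart and Rauhut (2013), and Cohen et al. (2015) gave a structurally simpler proof, worked out for $\delta=1/6$ with a larger number of iterations. Livshitz and Temlyakov (2014) showed that, under suitable RIP assumptions, about $(1+\epsilon)K$ iterations recover a random sparse signal with high probability. For arbitrary signals, Wang and Shim (2016) obtained $\lceil cK\rceil$ iterations under an RIP condition that requires $c>4\ln2$. Chen et al. (2022) improved their bound, proving that $\lfloor\alpha K\rfloor$ iterations suffice when $\delta_{K+\lfloor\alpha K\rfloor}\le\delta<1$, where

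$$\alpha=-\frac{4(1+\delta_1)}{1-\delta}\ln\left(\frac{1-\delta}{2}\right). \tag{3}$$

In this paper we prove the theorem of Chen et al. (2022) by a direct count of the iterations. Under the corresponding RIP assumption, the count replaces $\alpha$ by the smaller constant

$$\beta=\frac{2(1+\delta_1)(1+\delta)}{1-\delta}. \tag{4}$$

We use the following notation. The support of $x$ is $T$. For an index set $\Lambda$, the symbols $\Phi_\Lambda$ and $x_\Lambda$ denote the corresponding columns and entries, and $P_\Lambda^\perp$ is the orthogonal projection onto the orthogonal complement of $\operatorname{span}(\Phi_\Lambda)$. Thus $r^k=P^\perp_{T^k}y$. Empty sums are zero.

## 2. Main results

Write $\Gamma^k=T\setminus T^k$ for the part of the support still missing after $k$ iterations.

**Theorem 2.1.** *Let $\delta\in(0,1)$, let $c\ge\beta$ with $\beta$ as in (4), and put $\kappa=\lfloor cK\rfloor$. If $\delta_{K+\kappa}\le\delta$, then in the model (1) we have $\Gamma^\kappa=\emptyset$ and $\widehat x^\kappa=x$. In particular, this holds for $c=\alpha$, which is Theorem 2.1 of Chen et al. (2022).*

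The last assertion follows from the first, because $-\ln(1-p)\ge p$ with $p=(1+\delta)/2$ gives $\alpha\ge\beta$.

**Remark 2.1 (Size of the bound).** The ratio $\beta/\alpha=p/(-\ln(1-p))$ decreases from $1/(2\ln2)<0.73$ to $0$ as $\delta$ increases from $0$ to $1$. For example, if $\delta=1/2$ and we use only $\delta_1\le\delta$, the bound falls from about $16.7K$ iterations to $9K$. Zhang (2011) conjectured that the logarithmic factor in his bound is necessary. There is no such factor in (4), though we treat only the model (1), while his theorem also covers noise and general convex objectives.

For small $\delta$, a change in one estimate does better still. The Appendix shows that Theorem 2.1 remains true with the condition $c\ge\beta$ replaced by $c\ge(1+\delta_1)(1+\delta)/(1-\delta^{2/3})^3$. This bound tends to $1$ as $\delta\to0$. The Appendix is not needed for Theorem 2.1.

**Remark 2.2 (Relation to earlier proofs).** Lemma 3.1 below is standard; see, for example, Wang and Shim (2016, Appendix A). The expansion of a square in Section 3.3 also underlies the usual descent lemma. That lemma appears in Zhang (2011, Lemma A.3), who credits it to Shalev-Shwartz et al. (2010), and in Chen et al. (2022, Lemma A.2).

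The earlier proofs turn this expansion into geometric decay of the residual over a block of iterations, and then link the blocks. Zhang, Wang and Shim, and Chen et al. do so with dyadic subsets of the missing support, a choice of critical scale, and an induction. Chen et al. also use the Wielandt inequality. Cohen et al., who prove a more general approximation result, avoid restarting the algorithm but still need blocks, a choice of scale, and a case analysis.

We instead keep the expansion as a sum over coordinates and integrate it over a threshold, in the manner of the familiar layer-cake formula. This removes the descent lemma, the blocks, the choice of scale, the induction and the Wielandt inequality.

## 3. Proof of the main theorem

### 3.1. Preliminaries

Throughout this section, $\delta_{K+\kappa}\le\delta<1$. Put

$$a=1-\delta,\qquad b=1+\delta,\qquad \mu_k=\max_{1\le i\le n}|\langle r^k,\phi_i\rangle|.$$

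Since $P^\perp_{T^k}$ annihilates the selected columns,

$$r^k=P^\perp_{T^k}\Phi_{\Gamma^k}x_{\Gamma^k}. \tag{5}$$

**Lemma 3.1.** *For $0\le k\le\kappa$,*

$$\mu_k^2\le(1+\delta_1)\left(\|r^k\|_2^2-\|r^{k+1}\|_2^2\right). \tag{6}$$

*Moreover, for every $\Lambda\subset\Gamma^k$ and every vector $z$ indexed by $\Lambda$,*

$$a\|z\|_2^2\le\|P^\perp_{T^k}\Phi_\Lambda z\|_2^2\le b\|z\|_2^2. \tag{7}$$

*Proof.* Let $\phi=\phi_{t^{k+1}}$, so that $0<\|\phi\|_2^2\le1+\delta_1$. By the least squares step,

$$\|r^{k+1}\|_2^2\le\min_{\zeta\in\mathbf C}\|r^k-\zeta\phi\|_2^2=\|r^k\|_2^2-\mu_k^2/\|\phi\|_2^2,$$

which gives (6).

The upper bound in (7) follows from (2), as a projection does not increase norms. For the lower bound, write $P^\perp_{T^k}\Phi_\Lambda z=\Phi_\Lambda z-\Phi_{T^k}z'$ for some $z'$. The sets $\Lambda$ and $T^k$ are disjoint and together have at most $K+\kappa$ elements. By (2), the squared norm is therefore at least $a(\|z\|_2^2+\|z'\|_2^2)$. ∎

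### 3.2. Main idea

Once the largest correlation is at most $\lambda$, the residual is bounded by a quantity that depends on $\lambda$ and $x$ but not on the indices selected so far. By (6), this limits how many iterations can have correlations of that size.

For $\lambda,s>0$, define the continuous nonnegative function

$$h(\lambda,s)=\begin{cases}0, & \lambda<as/2,\\ 2\lambda s-as^2, & as/2\le\lambda<s,\\ bs^2, & \lambda\ge s.\end{cases}$$

Continuity at $\lambda=s$ holds because $a+b=2$.

**Proposition 3.1.** *If $0\le k\le\kappa$, $\lambda>0$ and $\mu_k\le\lambda$, then*

$$\|r^k\|_2^2\le\sum_{i\in T}h(\lambda,|x_i|). \tag{8}$$

We first deduce Theorem 2.1 from this proposition. Suppose that $\Gamma^\kappa\ne\emptyset$. For each $k\le\kappa$ we then have $\Gamma^k\neq\emptyset$, so $r^k\ne0$ by (5) and (7). Since $\|r^k\|_2^2=\langle r^k,\Phi x\rangle\le\mu_k\|x\|_1$, the numbers $\mu_0,\dots,\mu_\kappa$ are all positive.

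**Step 1.** For every $\lambda>0$,

$$\sum_{\substack{0\le k\le\kappa\\ \mu_k\le\lambda}}\mu_k^2\le(1+\delta_1)\sum_{i\in T}h(\lambda,|x_i|). \tag{9}$$

This is clear if the left sum is empty. Otherwise, let $j$ be its first index. Telescoping (6) bounds the left side by $\sum_{k=j}^\kappa\mu_k^2\le(1+\delta_1)\|r^j\|_2^2$, and (8) applies to $r^j$.

**Step 2.** Multiply (9) by $2\lambda^{-3}$ and integrate over $\lambda>0$. On the left, each $k$ contributes

$$\int_{\mu_k}^\infty\frac{2\mu_k^2}{\lambda^3}\,d\lambda=1.$$

On the right, integration by parts gives, for every $s>0$,

$$\int_0^\infty\frac{2h(\lambda,s)}{\lambda^3}\,d\lambda=\int_{as/2}^{s}\frac{2s}{\lambda^2}\,d\lambda=\frac4a-2=\frac{2(1+\delta)}{1-\delta}. \tag{10}$$

Hence $\kappa+1\le\beta|T|\le cK$, which contradicts $\kappa=\lfloor cK\rfloor$.

Thus $\Gamma^\kappa=\emptyset$. By (5), $\Phi(x-\widehat x^\kappa)=r^\kappa=0$. As $x-\widehat x^\kappa$ is supported in $T^\kappa$, (2) gives $\widehat x^\kappa=x$. ∎

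### 3.3. Proof of Proposition 3.1

Split the missing indices into $L=\{i\in\Gamma^k:|x_i|>\lambda\}$ and $S=\Gamma^k\setminus L$. By (5), $r^k=u+w$, where

$$u=P^\perp_{T^k}\Phi_Lx_L,\qquad w=P^\perp_{T^k}\Phi_Sx_S.$$

Since $P^\perp_{T^k}r^k=r^k$, we have $|\langle r^k,u\rangle|=|\langle r^k,\Phi_Lx_L\rangle|\le\lambda\|x_L\|_1$. Expanding $\|w\|_2^2=\|r^k-u\|_2^2$ and applying (7) to $u$ and $w$, we get

$$\begin{aligned}
\|r^k\|_2^2&=2\operatorname{Re}\langle r^k,u\rangle-\|u\|_2^2+\|w\|_2^2\\
&\le\sum_{i\in L}\left(2\lambda|x_i|-a|x_i|^2\right)+\sum_{i\in S}b|x_i|^2.
\end{aligned}$$

The term with index $i$ is at most $h(\lambda,|x_i|)$. Since $h\ge0$, the sum may be extended from $\Gamma^k$ to $T$, which gives (8). ∎

## 4. Conclusion

The theorem of Chen et al. (2022) follows from two facts. Each iteration of OMP lowers the squared residual by at least $\mu_k^2/(1+\delta_1)$, and the squared residual is bounded by a sum of one term for each nonzero entry of $x$. Integrating over the threshold assigns at most $\beta$ iterations to each entry, whatever its size. So, in the noiseless model, $\delta_{K+\lfloor\beta K\rfloor}\le\delta<1$ guarantees exact recovery in $\lfloor\beta K\rfloor$ iterations.

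## References

Candes, E. J., & Tao, T. (2005). Decoding by linear programming. *IEEE Transactions on Information Theory*, 51(12), 4203–4215.

Chen, X., Liu, J., & Chen, J. (2022). A new result on recovery sparse signals using orthogonal matching pursuit. *Statistical Theory and Related Fields*, 6(3), 220–226.

Cohen, A., Dahmen, W., & DeVore, R. (2015). Orthogonal matching pursuit under the restricted isometry property. arXiv:1506.04779.

Davenport, M. A., & Wakin, M. B. (2010). Analysis of orthogonal matching pursuit using the restricted isometry property. *IEEE Transactions on Information Theory*, 56(9), 4395–4401.

Foucart, S., & Rauhut, H. (2013). *A mathematical introduction to compressive sensing*. Birkhäuser.

Livshitz, E. D., & Temlyakov, V. N. (2014). Sparse approximation and recovery by greedy algorithms. *IEEE Transactions on Information Theory*, 60(7), 3989–4000.

Mo, Q. (2015). A sharp restricted isometry constant bound of orthogonal matching pursuit. arXiv:1501.01708.

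Shalev-Shwartz, S., Srebro, N., & Zhang, T. (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 20, 2807–2832.

Wang, J., & Shim, B. (2016). Exact recovery of sparse signals using orthogonal matching pursuit: How many iterations do we need? *IEEE Transactions on Signal Processing*, 64(16), 4194–4202.

Zhang, T. (2011). Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Transactions on Information Theory*, 57(9), 6215–6221.

## Appendix. The bound for small $\delta$

**Proposition A.1.** *Let $\delta\in(0,1)$, let*

$$c\ge\frac{(1+\delta_1)(1+\delta)}{(1-\delta^{2/3})^3},$$

*and put $\kappa=\lfloor cK\rfloor$. If $\delta_{K+\kappa}\le\delta$, then in the model (1) we have $\Gamma^\kappa=\emptyset$ and $\widehat x^\kappa=x$.*

*Proof.* Put $\rho=\delta^{2/3}$. Let $k\le\kappa$, $\lambda>0$ and $\mu_k\le\lambda$, and suppose that $\Gamma=\Gamma^k$ is nonempty. By (7), the Hermitian matrix $A=\Phi_\Gamma^*P^\perp_{T^k}\Phi_\Gamma$ has its eigenvalues in $[1-\delta,1+\delta]$. By (5), the vector $v=Ax_\Gamma$ equals $\Phi_\Gamma^*r^k$. Hence $|v_i|\le\lambda$ for all $i\in\Gamma$, and

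$$\|x_\Gamma-v\|_2^2\le\delta^2\|x_\Gamma\|_2^2=\rho^3\|x_\Gamma\|_2^2.$$

Let $L=\{i\in\Gamma:(1-\rho)|x_i|>\lambda\}$ and $S=\Gamma\setminus L$. For $i\in L$ we have $|x_i-v_i|\ge\rho|x_i|$, so $\|x_L\|_2^2\le\rho\|x_\Gamma\|_2^2$. Together with (5) and (7), this gives

$$\|r^k\|_2^2\le b\|x_\Gamma\|_2^2\le\frac{b}{1-\rho}\|x_S\|_2^2.$$

Therefore (8) holds with $h$ replaced by

$$\tilde h(\lambda,s)=\begin{cases}0,&\lambda<(1-\rho)s,\\ bs^2/(1-\rho),&\lambda\ge(1-\rho)s.\end{cases}$$

It also holds when $\Gamma^k=\emptyset$, since then $r^k=0$. The argument of Section 3.2 now applies with $\tilde h$ in place of $h$, and (10) becomes

$$\int_0^\infty\frac{2\tilde h(\lambda,s)}{\lambda^3}\,d\lambda=\frac{b}{(1-\rho)^3}.$$

If $\Gamma^\kappa\ne\emptyset$, we again obtain the contradiction $\kappa+1\le cK$. The equality $\widehat x^\kappa=x$ follows as before. ∎

In particular, given $c>1$, choose $\delta\in(0,1)$ with $(1+\delta)^2\le c\,(1-\delta^{2/3})^3$. This choice does not depend on $K$. If $\delta_{K+\lfloor cK\rfloor}\le\delta$, then also $\delta_1\le\delta$, and OMP recovers every $K$-sparse signal in the model (1) within $\lfloor cK\rfloor$ iterations.
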